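\documentclass[pra,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ev}[2]{\langle#1|#2|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{A Hamming Bound for Degenerate Codes That Correct Typical Errors at Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum Hamming bound is now known to hold for degenerate codes that correct every error of weight $t$. We prove a version for codes that correct only some of these errors, or correct them only approximately. If $t\leq n/400$, any $n$-qubit code of dimension $K$ with entanglement fidelity $F$ against a uniformly random Pauli error of weight $t$ satisfies $F^{3}KV(n,t)\leq 2^{n+44}$, where $V(n,t)$ is the volume of the Hamming ball. No assumption is made on the code or its decoder. For depolarizing noise of fixed strength $p<1/400$, this determines the optimal number of logical qubits to within an additive constant, uniformly for infidelities between $2^{-cn}$ and $1/2$, where $c>0$ depends on $p$. It also determines the optimal infidelity to within a constant factor on an interval of rates below capacity. At fixed infidelity we obtain the same constant precision for every nontrivial Pauli channel whose three error probabilities are at most $1/1200$. In these ranges, $\ell$ independent stabilizers of bounded weight cost $\Omega(\ell)-O(1)$ logical qubits relative to the best code.
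\end{abstract}

\maketitle

\section{Introduction}

A degenerate quantum code lets several errors share one syndrome, so the usual sphere-packing count does not apply to it. Whether such codes can pack errors more efficiently than nondegenerate ones has been asked since the early days of quantum error correction \cite{Gottesman1997,DiVincenzo1998}.

Nemec and Tansuwannont gave evidence that the opposite is true \cite{NT2023}. They showed that a sufficiently long $t$-error-correcting stabilizer code with $\ell$ independent generators of weight at most $2t$ stays about $\ell$ qubits below the quantum Hamming bound. For $t=1$ this separates degenerate codes from optimal codes at most lengths. For larger $t$ they left the separation open, since the best codes are not known to approach the bound.

In this paper we study the problem for codes that need to correct only typical errors, as a code used on a noisy channel does. Random stabilizer codes then come close to sphere packing at every small radius, and the difficulty is to prove that no other code does better. Write
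\begin{equation}
V(n,t)=\sum_{i=0}^{t}3^{i}\binom{n}{i}.
\end{equation}
We show that for $1\leq t\leq n/400$, every qubit code of length $n$ and dimension $K$ satisfies
\begin{equation}\label{eq:intro}
\log K\leq n-\log V(n,t)+3\log\frac{1}{F_t}+44,
\end{equation}
where $F_t$ is its entanglement fidelity against a uniformly random Pauli error of weight $t$. Logarithms are to base $2$. The code may be degenerate or nonadditive, and the decoder may be any quantum channel.

For depolarizing noise of fixed strength $p<1/400$, it follows that the quantum Hamming bound gives the optimal number of logical qubits up to an additive constant. The radius to use is the weight that the noise exceeds with the permitted failure probability. We also prove a strengthening of Eq.~\eqref{eq:intro} in which each independent low-weight stabilizer is charged a fixed fraction of a qubit. Codes with many such stabilizers are therefore bounded away from the true optimum.

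\section{Degenerate Codes}

Let $\cP_n=\{I,X,Y,Z\}^{\otimes n}$, with products taken modulo phases, and let $\wt(P)$ be the number of nonidentity factors of $P$. A subspace code is degenerate when linearly independent correctable errors act on it in linearly dependent ways \cite{Knill1997}. For a stabilizer code of distance $2t+1$, this means that the stabilizer group has a nonidentity element of weight at most $2t$.

Our bounds hold for a wider class than subspace codes. A \emph{code} of length $n$ and dimension $K$ consists of a unit vector $\psi\in\mathbb{C}^{K}\otimes(\mathbb{C}^{2})^{\otimes n}$ and a decoding channel $\mathcal{D}$ from $n$ qubits to $\mathbb{C}^{K}$. The first tensor factor is a noiseless reference $R$. Operators on the $n$ qubits act as the identity on $R$, although their traces are taken over the qubits only. Let $\ket{\Omega}$ be the maximally entangled state on $\mathbb{C}^{K}\otimes\mathbb{C}^{K}$, and put $\Lambda=(\mathrm{id}\otimes\mathcal{D}^{\dagger})(\ket{\Omega}\bra{\Omega})$. As $\mathcal{D}^{\dagger}$ is unital and completely positive,
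\begin{equation}\label{eq:Lambda}
0\leq\Lambda\leq I,\qquad \Tr_R\Lambda=I/K.
\end{equation}
The fidelity of the code against an error $E\in\cP_n$ is
\begin{equation}
F(E)=\ev{\psi}{E\Lambda E}.
\end{equation}
We write $F_t$ for the average of $F(E)$ over errors of weight exactly $t$. The fidelity on a Pauli channel is the average of $F(E)$ over its error distribution.

For a subspace code, $\psi$ is obtained by encoding half of $\ket{\Omega}$, and these quantities are the usual entanglement fidelities. A general encoding channel produces a mixture of vectors $\psi$, so our upper bounds cover it by linearity.

Let $\cS$ be an abelian group of signed Pauli operators that does not contain $-I$. We say that the code is \emph{stabilized by} $\cS$ if $P\psi=\psi$ for all $P\in\cS$. The code need not fill the space stabilized by $\cS$, and every code is stabilized by the trivial group. We measure the low-weight content of $\cS$ by
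\begin{equation}
A(\cS)=\sum_{P\in\cS}16^{-\wt(P)}\geq1.
\end{equation}
The weight of a product is at most the sum of the weights. Hence, if $\cS$ contains independent elements of weights $w_1,\dots,w_\ell$, then
\begin{equation}\label{eq:Aprod}
A(\cS)\geq\prod_{j=1}^{\ell}\left(1+16^{-w_j}\right).
\end{equation}

\section{Quantum Hamming Bound}

A nondegenerate code that corrects all errors of weight at most $t$ satisfies $KV(n,t)\leq2^{n}$ \cite{Ekert1996,Knill1997}. After partial results \cite{Gottesman1997,Li2009,Dallas2022}, Zhang and Chen proved this for all codes \cite{Zhang2026}, and Grishin and Zabokritskiy proved a family of stronger inequalities \cite{Grishin2026}. These results concern codes that satisfy the Knill-Laflamme conditions exactly.

For typical errors, the counterpart of the Hamming bound is the hashing rate $1-H$, where $H$ is the entropy of the error on one qubit. Random stabilizer codes achieve it \cite{Bennett1996}. Here degeneracy can help: DiVincenzo, Shor and Smolin exceeded the hashing rate for depolarizing noise near $p=0.19$ \cite{DiVincenzo1998}. Some restriction on $t/n$ in Eq.~\eqref{eq:intro} is therefore necessary.

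At low noise, Leditzky, Leung and Smith bounded the gain in rate by $O(p^{2}\log(1/p))$ \cite{Leditzky2018}. Two recent preprints show that the gain is exactly zero for sufficiently small $p$ \cite{SingleLetter2026,AllLowNoise2026}, and these are the closest results to ours. Other recent work gives the capacity of stabilizer codes over a wide range of $p$ \cite{StabCapacity2026}, converses for structured families that include codes of bounded check weight \cite{Khodaiemehr2026}, and a strong converse within the class of stabilizer codes \cite{Tomamichel2026}.

A capacity theorem leaves $o(n)$ logical qubits undetermined, and it does not give the best error probability at a fixed rate. Classically these finer questions are answered by sphere packing \cite{Elias1955,Polyanskiy2010}. The achievability half carries over to stabilizer codes \cite{Hamada2002,Ashikhmin2014}. For dephasing noise, Tomamichel, Berta and Renes obtained a matching converse to third order, while their bounds for depolarizing noise do not match \cite{TBR2016}.

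Our argument is independent of Refs.~\cite{SingleLetter2026,AllLowNoise2026} and recovers the low-noise capacity formula for Pauli channels. We claim no priority for that formula or for its coarser asymptotic refinements, and we do not try to reach the largest noise levels at which it holds. What we put forward as new is the non-asymptotic Hamming bound for arbitrary codes, together with the constant precision that it gives.

\section{New Bounds for Degenerate Codes}

Degeneracy has two effects. It makes the images of the code under different errors overlap, which saves space. It also makes the corrupted state distinguishable from the maximally mixed state, which confines it to a small part of the Hilbert space. We show that the second effect is the larger one when errors are sparse. For binary linear codes, inequalities that control weight enumerators by the effect of noise were found by Samorodnitsky \cite{Samorodnitsky2020}.

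The proof has three steps. Lemma~\ref{lem:detector} shows that a large value of a low-weight observable can be detected by measuring noisy qubits one at a time. Lemma~\ref{lem:split} splits an arbitrary code vector according to how degenerate it is. Lemma~\ref{lem:packing} applies a packing argument to each piece. The single-qubit inequalities and the counting estimates that we need are in the Appendix.

Fix $\eta=\sqrt{24/25}$, and let $\vec\sigma=(X,Y,Z)$. All integrals are with respect to the uniform probability measure on the unit sphere $S^2$ or on $(S^{2})^{n}$. For a bounded function $g$ on $(S^{2})^{n}$ and $0<\theta\leq1$, define
\begin{equation}
T_\theta(g)=\int g(x)\bigotimes_{i=1}^{n}\left(I+\theta\,x_i\cdot\vec\sigma\right)dx,
\end{equation}
and write $T=T_\eta$. The map $T_\theta$ is positive and unital, and $\Tr T_\theta(g)=2^{n}\int g$. It describes a spin-coherent measurement of each qubit after depolarization. Put $v(x)=3x/\eta$ for $x\in S^2$. On one qubit, $T$ sends the components of $v$ to those of $\vec\sigma$. This is the unbiased estimator familiar from Berezin symbols and classical shadows \cite{Berezin1972,Huang2020}.

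For a Hermitian operator $u=\sum_{P\in\cP_n}\hat u_PP$, put
\begin{equation}
\|u\|_*^{2}=\sum_{P\in\cP_n}16^{\wt(P)}\hat u_P^{2}.
\end{equation}

\begin{lemma}\label{lem:detector}
For every Hermitian $u\neq0$ on $n$ qubits, there is a continuous function $h_u>0$ on $(S^{2})^{n}$ such that
\begin{equation}\label{eq:detector}
u\,T(1/h_u)\,u\leq I,\qquad \|h_u\|_{L^{7/6}}\leq\|u\|_*^{2}.
\end{equation}
\end{lemma}

\begin{proof}
Label the coordinates of $v_i\in\mathbb{R}^{3}$ by $X,Y,Z$, and define
\begin{equation}
f=\sum_{P}\hat u_P\prod_{i:P_i\neq I}v_{i,P_i},\qquad
\partial_P=\prod_{i:P_i\neq I}\frac{\partial}{\partial v_{i,P_i}}.
\end{equation}
We evaluate $f$ and its derivatives at $v_i=v(x_i)$, so that $T(f)=u$. For $0\leq m\leq n$, let
\begin{equation}
h_m=\sum_{P:\ P_i=I\text{ for }i>m}11^{\wt(P)}\left(\partial_Pf\right)^{2},
\end{equation}
and set $h_u=h_n$. Note that $h_0=f^{2}$. If $P$ has maximal weight subject to $\hat u_P\neq0$, then $\partial_Pf=\hat u_P$, so $h_u>0$.

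Fix all variables except $x_m$. Then $h_{m-1}$ is a sum of terms $(a+b\cdot v_m)^{2}$ with $a\in\mathbb{R}$ and $b\in\mathbb{R}^{3}$. We obtain $h_m$ by replacing each of these terms with
\begin{equation}\label{eq:replace}
(a+b\cdot v_m)^{2}+11|b|^{2}.
\end{equation}

Define an isometry $J_1:\mathbb{C}^{2}\to L^{2}(S^{2};\mathbb{C}^{2})$ by
\begin{equation}\label{eq:J}
(J_1\xi)(x)=(I+\eta\,x\cdot\vec\sigma)^{1/2}\xi.
\end{equation}
With $J=J_1^{\otimes n}$ we have $T(g)=J^{\dagger}gJ$, where $g$ acts by multiplication. Let $Q_m$ be the projection $J_1J_1^{\dagger}$ acting on the $m$-th tensor factor, so that $JJ^{\dagger}=Q_1\cdots Q_n$.

Let $G\in L^{2}((S^{2})^{n};(\mathbb{C}^{2})^{\otimes n})$. Apply Lemma~\ref{lem:onesite} in the variable $x_m$ to each term of $h_{m-1}$ and to each component of $G$ in a basis of the other qubits. Summing, and integrating over the other variables, gives
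\begin{equation}
\int h_{m-1}\|(Q_mG)(x)\|^{2}dx\leq\int h_m\|G(x)\|^{2}dx.
\end{equation}
We chain these $n$ inequalities and use $u=J^{\dagger}fJ$ to get
\begin{equation}
\|uJ^{\dagger}G\|^{2}\leq\|fJJ^{\dagger}G\|^{2}\leq\int h_u\|G(x)\|^{2}dx.
\end{equation}
Now take $G=h_u^{-1}J\xi$, and put $B=T(1/h_u)>0$. The inequality becomes $\|uB\xi\|^{2}\leq\ev{\xi}{B}$ for all $\xi$. Thus $\|uB^{1/2}\|\leq1$, which is equivalent to $uBu\leq I$.

We prove the second bound by induction on $n$. It is trivial for $n=0$, and we allow $u=0$. Write $u=\sum_{j\in\{I,X,Y,Z\}}u_j\otimes j$. Apply Lemma~\ref{lem:moment} to each term \eqref{eq:replace} with $m=n$. By the triangle inequality, the $L^{7/6}$ norm of $h_u$ in the variable $x_n$ is at most
\begin{equation}
h_{u_I}+16\left(h_{u_X}+h_{u_Y}+h_{u_Z}\right).
\end{equation}
Taking the norm in the remaining variables and using the induction hypothesis gives $\|u\|_*^{2}$.
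\end{proof}

The two inductions follow the tensorization arguments for Maurey's property $(\tau)$ \cite{Maurey1991} and for hypercontractivity \cite{Bonami1970}. The weighted estimate for the projection $JJ^{\dagger}$ was suggested by H\"ormander's $L^{2}$ method \cite{Hormander1965}. What makes it work is that the intermediate weights $h_m$ are scalar functions.

Next, let $\cU=\{u\geq0:\|u\|_*\leq1\}$. This is a compact convex set that contains $I$. For $\phi\in\mathbb{C}^{K}\otimes(\mathbb{C}^{2})^{\otimes n}$, define
\begin{equation}
N(\phi)=\max_{u\in\cU}\|u^{1/2}\phi\|.
\end{equation}
As a maximum of seminorms, $N$ satisfies the triangle inequality. Its fourth power is a value of the Shor-Laflamme weight enumerator \cite{Shor1997}:
\begin{equation}\label{eq:enumerator}
N(\phi)^{4}=\sum_{P\in\cP_n}16^{-\wt(P)}\ev{\phi}{P}^{2}.
\end{equation}
Indeed, the Cauchy-Schwarz inequality gives the upper bound. Equality is attained at a multiple of $\sum_P16^{-\wt(P)}\ev{\phi}{P}P$. This operator is positive, because it is proportional to a depolarized copy of $\Tr_R\ket{\phi}\bra{\phi}$.

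The next lemma is the standard decomposition of real interpolation \cite{Bergh1976}, applied to $N$ and the Hilbert space norm.

\begin{lemma}\label{lem:split}
For every unit vector $\psi$ and every $s>0$, there are a nonzero $u\in\cU$ and a vector $\phi$ such that
\begin{equation}
\psi-\phi=\frac{u\phi}{s},\qquad\|\phi\|\leq1,\qquad N(\phi)\leq\frac{\sqrt{s}}{2}.
\end{equation}
If $\psi$ is stabilized by $\cS$, then also $\|\phi\|^{2}\leq sA(\cS)^{-1/2}$.
\end{lemma}

\begin{proof}
Choose $u\in\cU$ to maximize $\ev{\psi}{u(s+u)^{-1}}$. The maximum is positive, so $u\neq0$. Put $\phi=s(s+u)^{-1}\psi$, which gives the first two properties.

For $u'\in\cU$, the derivative of the objective in the direction $u'-u$ is $\ev{\phi}{(u'-u)}/s$, and it cannot be positive. Therefore
\begin{equation}
N(\phi)^{2}=\ev{\phi}{u}=\ev{\psi}{s^{2}u(s+u)^{-2}}\leq s/4.
\end{equation}

For the last claim, write $A=A(\cS)$ and consider $u'=A^{-1/2}\sum_{P\in\cS}16^{-\wt(P)}P$. It is proportional to a depolarized copy of the projector onto the space stabilized by $\cS$, and $\|u'\|_*=1$, so $u'\in\cU$. Since $u'\psi=\sqrt{A}\,\psi$, we have $u'\geq\sqrt{A}\,\ket{\psi}\bra{\psi}$. The number $c=\langle\psi|\phi\rangle$ is positive, and $\ev{\phi}{u}=s(c-\|\phi\|^{2})$. Hence $\|\phi\|^{2}\leq c$ and
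\begin{equation}
\sqrt{A}\,c^{2}\leq\ev{\phi}{u'}\leq\ev{\phi}{u}\leq sc,
\end{equation}
which gives $\|\phi\|^{2}\leq s/\sqrt{A}$.
\end{proof}

For functions on $\cP_n$, write $(\nu*\nu')(P)=\sum_E\nu(E)\nu'(EP)$. Let $\pi$ be the product distribution on $\cP_n$ in which each of $X$, $Y$ and $Z$ has probability $(1-\eta)/4$ on each qubit. Then
\begin{equation}\label{eq:pi}
\sum_{E}\pi(E)\,E\,T_1(g)\,E=T(g).
\end{equation}

\begin{lemma}\label{lem:packing}
Let $\nu\geq0$ be a function on $\cP_n$, and let $V>0$. Suppose that
\begin{enumerate}
\item[(a)] $(\nu*\nu)(P)\leq16^{-\wt(P)}/V$ for all $P$, and
\item[(b)] $\nu*\nu'\leq\pi$ for some probability distribution $\nu'$.
\end{enumerate}
For a code of dimension $K$ stabilized by $\cS$, put $z=2^{n}/(KV)$ and $A=A(\cS)$. Then
\begin{equation}
\sum_{E}\nu(E)F(E)\leq85^{2}\min\left\{z^{1/3},\left(zA^{-1/6}\right)^{2/7}\right\}.
\end{equation}
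\end{lemma}

\begin{proof}
We must bound $M(\psi)^{2}$, where $M$ is the seminorm
\begin{equation}
M(\phi)=\Big(\sum_E\nu(E)\|\Lambda^{1/2}E\phi\|^{2}\Big)^{1/2}.
\end{equation}
By (b), $\nu$ has total mass at most one, so $M(\phi)\leq\|\phi\|$.

Let $\Gamma\subseteq(S^{2})^{n}$ be a set of measure $|\Gamma|$. We first show that every vector $\phi$ satisfies
\begin{equation}\label{eq:twoterms}
M(\phi)\leq\left(|\Gamma|z\right)^{1/4}N(\phi)+\ev{\phi}{T(1_{\Gamma^{c}})}^{1/2}.
\end{equation}
Put $\Pi=\sum_E\nu'(E)ET_1(1_\Gamma)E$. Then $0\leq\Pi\leq I$ and $\Tr\Pi=2^{n}|\Gamma|$. In the definition of $M$, split $E\phi$ as $\Pi E\phi+(I-\Pi)E\phi$ and use the triangle inequality.

The square of the first contribution is $\Tr(\Pi\Lambda\Pi\,\omega)$, where $\omega=\sum_E\nu(E)E\ket{\phi}\bra{\phi}E$. By Eq.~\eqref{eq:Lambda},
\begin{equation}
\Tr(\Pi\Lambda\Pi)^{2}\leq\Tr\Pi\Lambda\Pi=\frac{\Tr\Pi^{2}}{K}\leq\frac{2^{n}|\Gamma|}{K}.
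\end{equation}
By (a) and Eq.~\eqref{eq:enumerator},
\begin{equation}
\Tr\omega^{2}=\sum_P(\nu*\nu)(P)\ev{\phi}{P}^{2}\leq\frac{N(\phi)^{4}}{V}.
\end{equation}
The Cauchy-Schwarz inequality now gives the first term of Eq.~\eqref{eq:twoterms}. For the second contribution, we use $\Lambda\leq I$ and $(I-\Pi)^{2}\leq I-\Pi$, together with
\begin{align}
\sum_E\nu(E)E(I-\Pi)E&=\sum_E(\nu*\nu')(E)\,ET_1(1_{\Gamma^{c}})E\nonumber\\
&\leq T(1_{\Gamma^{c}}),
\end{align}
which follows from (b) and Eq.~\eqref{eq:pi}. This proves Eq.~\eqref{eq:twoterms}.

Now fix $s>0$. For $j\geq0$, let $u_j$ and $\phi_j$ be given by Lemma~\ref{lem:split} at the scale $s_j=2^{j}s$. Since $\cU$ is bounded, $\phi_j\to\psi$. Thus $\psi=\phi_0+\sum_{j\geq0}\psi_j$, where
\begin{equation}\label{eq:band}
\psi_j=\phi_{j+1}-\phi_j=\frac{u_j\phi_j}{s_j}-\frac{u_{j+1}\phi_{j+1}}{s_{j+1}}.
\end{equation}
The first expression shows that $N(\psi_j)\leq\frac{1}{2}(1+\sqrt2)\sqrt{s_j}$.

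Given $\lambda>0$, let $\Gamma$ be the set on which $h_{u_j}\geq\lambda$ or $h_{u_{j+1}}\geq\lambda$. Lemma~\ref{lem:detector} and Markov's inequality give $|\Gamma|\leq2\lambda^{-7/6}$. For $i=j$ and $i=j+1$ we have $1_{\Gamma^{c}}\leq\lambda/h_{u_i}$, so the same lemma gives $u_iT(1_{\Gamma^{c}})u_i\leq\lambda I$. By the second expression in Eq.~\eqref{eq:band},
\begin{equation}
\ev{\psi_j}{T(1_{\Gamma^{c}})}^{1/2}\leq\frac{\sqrt\lambda}{s_j}+\frac{\sqrt\lambda}{s_{j+1}}=\frac{3\sqrt\lambda}{2s_j}.
\end{equation}
Since $2^{1/4}(1+\sqrt2)<3$, Eq.~\eqref{eq:twoterms} yields
\begin{equation}
M(\psi_j)\leq\frac32\left(\lambda^{-7/24}z^{1/4}s_j^{1/2}+\lambda^{1/2}s_j^{-1}\right).
\end{equation}
Choosing $\lambda^{1/2}=s_j^{18/19}z^{3/19}$ makes both terms in the parentheses equal to $s_j^{-1/19}z^{3/19}$. We sum over $j$ and use $3/(1-2^{-1/19})<84$ to obtain
\begin{equation}\label{eq:sum}
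M(\psi)\leq M(\phi_0)+84\,s^{-1/19}z^{3/19}.
\end{equation}

It remains to choose $s$. Taking $\Gamma=(S^2)^n$ in Eq.~\eqref{eq:twoterms} gives $M(\phi_0)\leq z^{1/4}s^{1/2}/2$. With $s=z^{-1/6}$, we get $M(\psi)\leq85z^{1/6}$. Alternatively, Lemma~\ref{lem:split} gives $M(\phi_0)\leq\|\phi_0\|\leq s^{1/2}A^{-1/4}$. With $s=A^{19/42}z^{2/7}$, we get $M(\psi)\leq85z^{1/7}A^{-1/42}$.
\end{proof}

Taking $\nu$ to be constant on a Hamming sphere gives our main result.

\begin{theorem}\label{thm:main}
Let $1\leq t\leq n/400$. Every code of length $n$ and dimension $K$ satisfies
\begin{equation}\label{eq:main}
F_t^{3}\,K\,V(n,t)\leq2^{n+44}.
\end{equation}
If the code is stabilized by $\cS$, then also
\begin{equation}\label{eq:mainS}
F_t^{7/2}\,K\,V(n,t)\,A(\cS)^{1/6}\leq2^{n+53}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\nu_t$ be the uniform distribution on errors of weight $t$. By Lemma~\ref{lem:sphere}, the function $\nu=\nu_t/25$ satisfies the hypotheses of Lemma~\ref{lem:packing} with $V=400V(n,t)$. Therefore
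\begin{equation}
F_t\leq425^{2}\min\left\{z^{1/3},\left(zA(\cS)^{-1/6}\right)^{2/7}\right\},
\end{equation}
with $z=2^{n}/(400KV(n,t))$. Both claims follow, as $425^{6}/400<2^{44}$ and $425^{7}/400<2^{53}$.
\end{proof}

We now turn to the depolarizing channel, which applies each of $X$, $Y$ and $Z$ with probability $p/3$ to each qubit. The weight $W$ of the error has the binomial distribution with parameters $n$ and $p$. Let $K^{*}(n,\varepsilon)$ be the largest dimension of a code with fidelity at least $1-\varepsilon$, and define
\begin{align}
t_\varepsilon&=\min\{t:\Pr[W>t]\leq\varepsilon\},\\
\delta_0(p)&=\min\left\{\frac{1}{400},\frac{\sqrt{3p}}{\sqrt{3p}+\sqrt{1-p}}\right\}.
\end{align}
The second entry in $\delta_0$ corresponds to the critical rate of random coding. We have $p<\delta_0(p)$ for all $0<p<1/400$.

For the matching constructions we use the usual random coding bound \cite{Hamada2002,Ashikhmin2014}. A fixed nonidentity Pauli operator commutes with the stabilizer group of a uniformly random $[\![n,k]\!]$ code with probability $(2^{n+k}-1)/(4^{n}-1)\leq2^{k-n}$. Decode to a most likely error with the observed syndrome, and let $L(E)$ count the errors that are at least as likely as $E$. By the union bound, some $[\![n,k]\!]$ stabilizer code has fidelity $F$ with
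\begin{equation}\label{eq:rcu}
1-F\leq\E\,\min\left\{1,2^{k-n}L(E)\right\}.
\end{equation}

\begin{theorem}\label{thm:depol}
Fix $0<p<\delta<\delta_0(p)$. There is a constant $c=c(p,\delta)$ such that the following hold on the depolarizing channel, for all $n$ and all $0<\varepsilon\leq1/2$ with $t_\varepsilon\leq\delta n$.
\begin{enumerate}
\item Every code that is stabilized by $\cS$ and has fidelity at least $1-\varepsilon$ satisfies
\[
\log K\leq n-\log V(n,t_\varepsilon)-\tfrac16\log A(\cS)+c.
\]
\item For every integer $0\leq k\leq n-\log V(n,t_\varepsilon)-c$, some $[\![n,k]\!]$ stabilizer code has fidelity at least $1-\varepsilon$.
\end{enumerate}
In particular, uniformly in this range,
\begin{equation}
\log K^{*}(n,\varepsilon)=n-\log V(n,t_\varepsilon)+O(1).
\end{equation}
\end{theorem}

\begin{proof}
Any fidelity is at most $\Tr\Lambda=2^{n}/K$, so $K\leq2^{n+1}$. Also $A(\cS)\leq2^{n}$. Bounded values of $n$ can therefore be absorbed into $c$, and we assume that $n$ is large.

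Put $t=t_\varepsilon$ and $P_j=\Pr[W=j]$. Since $\varepsilon\leq1/2$ and a median of $W$ is at least $\lfloor np\rfloor$, we have $t\geq np-1$. Consequently $V(n,t+1)/V(n,t-1)=O(1)$. The ratio
\begin{equation}
\frac{P_{j+1}}{P_j}=\frac{(n-j)p}{(j+1)(1-p)}
\end{equation}
is at most $2$ for $j\geq t-1$ and at most $1$ for $j\geq np$. It is bounded away from $1$ for $j\geq\delta n$. As $t\leq\delta n$ and $\delta<1/400$, it follows that $\Pr[W>n/400]\leq P_{t-1}/2$ for large $n$.

For the first part, put
\begin{equation}
y=\frac{2^{n+53}}{KV(n,t-1)A(\cS)^{1/6}}.
\end{equation}
By Eq.~\eqref{eq:growth}, $V(n,j+1)\geq1000V(n,j)$ whenever $j+1\leq n/400$. Since $1000^{2/7}>7$, Eq.~\eqref{eq:mainS} gives $F_{t-1+i}\leq y^{2/7}7^{-i}$ whenever $i\geq0$ and $t-1+i\leq n/400$. Thus
\begin{equation}
\sum_{j\geq t-1}P_jF_j\leq P_{t-1}\left(\frac75y^{2/7}+\frac12\right).
\end{equation}
Suppose that $y^{2/7}\leq1/3$. Then this sum is less than $P_{t-1}$, so the infidelity is at least
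\begin{equation}
\sum_{j\geq t-1}P_j(1-F_j)\geq\Pr[W\geq t]>\varepsilon,
\end{equation}
a contradiction. Hence $y>3^{-7/2}$, which proves the first part.

For the second part, we have $L(E)=V(n,\wt(E))$. Let $v_j=3^{j}\binom{n}{j}$. For $j\leq t$, the ratio
\begin{equation}
\frac{P_{j+1}v_{j+1}}{P_jv_j}=\frac{3p(n-j)^{2}}{(1-p)(j+1)^{2}}
\end{equation}
is at least a constant greater than $1$, because $\delta<\delta_0(p)$. Together with Eq.~\eqref{eq:growth}, this gives a constant $C$ for which
\begin{equation}
\sum_{j\leq t+1}P_jV(n,j)\leq CP_{t+1}V(n,t+1).
\end{equation}
If $2^{n-k}\geq CV(n,t+1)$, then Eq.~\eqref{eq:rcu} bounds the infidelity by $\Pr[W>t+1]+P_{t+1}\leq\varepsilon$.
\end{proof}

The condition $t_\varepsilon\leq\delta n$ allows $\varepsilon$ to be exponentially small, so the theorem also determines the best infidelity at a fixed rate. Let $h$ be the binary entropy and $D(\cdot\|\cdot)$ the binary relative entropy.

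\begin{corollary}\label{cor:exponent}
Fix $0<p<\delta<\delta_0(p)$, and let $r=1-h(\delta)-\delta\log3$. The least infidelity on the depolarizing channel among all codes of length $n$ and dimension $2^{\lfloor rn\rfloor}$ is
\begin{equation}
\Theta\!\left(n^{-(1+\kappa)/2}\,2^{-nD(\delta\|p)}\right),
\end{equation}
where $\kappa=\log\frac{\delta(1-p)}{p(1-\delta)}\big/\log\frac{3(1-\delta)}{\delta}$.
\end{corollary}

\begin{proof}
Let $t$ be the largest integer with $V(n,t)\leq2^{n-\lfloor rn\rfloor}$. Stirling's formula gives
\begin{equation}
t=\delta n+\frac{\log n}{2\log\left(3(1-\delta)/\delta\right)}+O(1).
\end{equation}
Apply Theorem~\ref{thm:depol} with a slightly larger $\delta$. Since $V(n,j)$ grows geometrically in $j$, there is a constant $a$ such that the least infidelity lies between $\Pr[W>t+a]$ and $\Pr[W>t-a]$. Both probabilities are $\Theta(n^{-1/2}2^{-nD(t/n\|p)})$. Expanding $D(t/n\|p)$ about $\delta$ gives the claim.
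\end{proof}

The two parts of Theorem~\ref{thm:depol} and Eq.~\eqref{eq:Aprod} give the following analog of the $(\ell,t)$-bounds of Ref.~\cite{NT2023}. The comparison here is with the optimal code.

\begin{corollary}\label{cor:penalty}
Under the hypotheses of Theorem~\ref{thm:depol}, suppose that a code of fidelity at least $1-\varepsilon$ is stabilized by $\ell$ independent Pauli operators of weights $w_1,\dots,w_\ell$. Then
\begin{equation}
\log\frac{K^{*}(n,\varepsilon)}{K}\geq\frac16\sum_{j=1}^{\ell}\log\left(1+16^{-w_j}\right)-O(1).
\end{equation}
\end{corollary}

A code within a constant number of qubits of the optimum thus has only a bounded number of independent stabilizers of any fixed weight. When $\ell$ is proportional to $n$ and the weights are bounded, the loss is linear in $n$, as in Gallager's bound for classical LDPC codes \cite{Gallager1963}.

Finally, we treat general Pauli channels. Let $q$ be the error distribution on one qubit, extended to $\cP_n$ as a product distribution. For $q(E)>0$, write $\imath(E)=-\log q(E)$. Let $H$ and $\sigma^{2}$ be the mean and variance of $\imath$ on one qubit, and let $\Phi$ be the standard normal distribution function. We define $K^{*}$ for this channel as before.

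\begin{theorem}\label{thm:pauli}
Suppose that $q(X)$, $q(Y)$ and $q(Z)$ are at most $1/1200$ and are not all zero. For every fixed $0<\varepsilon<1$,
\begin{align}
\log K^{*}(n,\varepsilon)={}&n(1-H)+\sigma\sqrt{n}\,\Phi^{-1}(\varepsilon)\nonumber\\
&+\tfrac12\log n+O(1),\label{eq:third}
\end{align}
and stabilizer codes attain this expansion. Every code that is stabilized by $\cS$ and has fidelity at least $1-\varepsilon$ satisfies $\log K\leq\log K^{*}(n,\varepsilon)-\frac16\log A(\cS)+O(1)$.
\end{theorem}

\begin{proof}
For an integer $m$, let $\mathcal{E}_m$ be the set of errors with $m\leq\imath(E)<m+1$. By Lemma~\ref{lem:slab}, there is a constant $c=c(q)$ such that $\nu=(\sqrt n/c)\,q\,1_{\mathcal{E}_m}$ satisfies the hypotheses of Lemma~\ref{lem:packing} with $V=c\,2^{m}/\sqrt n$. Put $K'=KA(\cS)^{1/6}$. Then
\begin{equation}\label{eq:slabbound}
\sum_{E\in\mathcal{E}_m}q(E)F(E)\leq\frac{O(1)}{\sqrt n}\left(\frac{2^{n-m}\sqrt n}{K'}\right)^{2/7}.
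\end{equation}
Summing over $m\geq m_0=\lceil n-\log K'+\frac12\log n\rceil$ bounds the fidelity by $\Pr[\imath(E)<m_0]+O(n^{-1/2})$. If the fidelity is at least $1-\varepsilon$, the Berry-Esseen theorem gives
\begin{equation}
m_0\geq nH+\sigma\sqrt n\,\Phi^{-1}(1-\varepsilon)-O(1).
\end{equation}
So $\log K'$ is at most the right-hand side of Eq.~\eqref{eq:third}.

Conversely, Lemma~\ref{lem:slab} gives $q(\mathcal{E}_m)\leq c/\sqrt n$, so $|\mathcal{E}_m|\leq c\,2^{m+1}/\sqrt n$. Therefore $L(E)\leq4c\,2^{m}/\sqrt n$ for $E\in\mathcal{E}_m$. With $m_1=\lfloor n-k+\frac12\log n\rfloor$, Eq.~\eqref{eq:rcu} gives
\begin{equation}
1-F\leq\Pr[\imath(E)\geq m_1]+4c^{2}/\sqrt n.
\end{equation}
By the Berry-Esseen theorem, this is at most $\varepsilon$ once $k$ lies a sufficiently large constant below the three main terms of Eq.~\eqref{eq:third}.
\end{proof}

Equation~\eqref{eq:slabbound} also gives an exponential strong converse for these channels. At a rate exceeding $1-H$ by $2a>0$, sum it over $m\geq n(H-a)$ and bound the probability of the remaining errors by Hoeffding's inequality.

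\section{Conclusion}

We have shown that sphere packing limits every qubit code that corrects a constant fraction of the errors of weight $t\leq n/400$, up to a constant number of logical qubits. On a sufficiently weak depolarizing channel, the bound is attained to the same precision. Degeneracy, nonadditivity and general decoders together gain at most $O(1)$ qubits over random stabilizer codes in the range of Theorem~\ref{thm:depol}, and a large number of low-weight stabilizers always causes a loss.

The constants $44$ and $1/400$ have not been optimized, and the first makes the bound informative only for long codes. The threshold comes from the number $16$ in Lemma~\ref{lem:detector}, part of which is the price of measuring the qubits separately. A collective measurement might allow much more noise. It would be interesting to know whether constant precision persists on the whole interval where hashing achieves the capacity, and whether it holds for low-noise channels that are not Pauli channels.

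Our results do not settle the question of Ref.~\cite{NT2023} in its original form, for codes of exact minimum distance $2t+1>3$. Corollary~\ref{cor:penalty} answers its counterpart for typical errors, where codes that meet the Hamming bound up to a constant are available.

\onecolumngrid
\appendix
\section*{Appendix}

We first prove the two single-qubit inequalities used in Lemma~\ref{lem:detector}. Recall that $\eta^{2}=24/25$ and $v(x)=3x/\eta$, and that each coordinate of a uniformly random point of $S^{2}$ is uniform on $[-1,1]$. Let $Q=J_1J_1^{\dagger}$, with $J_1$ as in Eq.~\eqref{eq:J}.

\begin{lemma}\label{lem:onesite}
For all $a\in\mathbb{R}$, $b\in\mathbb{R}^{3}$ and $G\in L^{2}(S^{2};\mathbb{C}^{2})$,
\begin{equation}
\int(a+b\cdot v)^{2}\,\|(QG)(x)\|^{2}\,dx\leq\int\left((a+b\cdot v)^{2}+11|b|^{2}\right)\|G(x)\|^{2}\,dx.
\end{equation}
\end{lemma}

\begin{proof}
If $b=0$, this holds because $Q$ is an orthogonal projection. Otherwise, by rotation and scaling, we may take $b=(0,0,1)$. Put $w=(a+3x_3/\eta)^{2}$. The claim is that $w^{1/2}J_1J_1^{\dagger}(w+11)^{-1/2}$ has norm at most one. The square of this norm is
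\begin{equation}
\left\|T(w)^{1/2}\,T\!\left(\frac{1}{w+11}\right)T(w)^{1/2}\right\|.
\end{equation}
Both matrices are diagonal, and their diagonal entries are expectations under the probability densities $1\pm\eta x_3$. It therefore suffices to show that $\E[w]\,\E[1/(w+11)]\leq1$ for each density. Replacing $(a,x_3)$ with $(-a,-x_3)$ exchanges the two cases, so we take the density $1+\eta x_3$.

The first four moments of $3x_3/\eta$ are $1$, $25/8$, $45/8$ and $1125/64$. The centered variable $\xi=3x_3/\eta-1$ thus has
\begin{equation}
\tau:=\E\xi^{2}=\frac{17}{8},\qquad\E\xi^{4}=\frac{693}{64},\qquad\E\left(\xi^{2}+\tau\right)^{2}=\frac{195}{8}.
\end{equation}
Let $\zeta=a+1+\xi$, so that $w=\zeta^{2}$. Put $U=\zeta^{2}+11$ and $\mu=\E U=(a+1)^{2}+\tau+11$. Then $U-\mu=2\zeta\xi-(\xi^{2}+\tau)$, and the Cauchy-Schwarz inequality gives
\begin{equation}
(U-\mu)^{2}\leq\left(\zeta^{2}+11\right)\left(4\xi^{2}+\frac{(\xi^{2}+\tau)^{2}}{11}\right).
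\end{equation}
Dividing by $U$ and taking expectations,
\begin{equation}
\mu^{2}\,\E\frac1U-\mu=\E\frac{(U-\mu)^{2}}{U}\leq\frac{17}{2}+\frac{195}{88}<11.
\end{equation}
Hence $\E[1/U]\leq(\mu+11)/\mu^{2}\leq1/(\mu-11)=1/\E[w]$.
\end{proof}

\begin{lemma}\label{lem:moment}
For all $a\in\mathbb{R}$ and $b\in\mathbb{R}^{3}$, we have $\left\|(a+b\cdot v)^{2}+11|b|^{2}\right\|_{L^{7/6}(S^2)}\leq a^{2}+16|b|^{2}$.
\end{lemma}

\begin{proof}
Under the uniform measure, $b\cdot v$ is symmetric, with second moment $m=25|b|^{2}/8$ and fourth moment $9m^{2}/5$. So $w=(a+b\cdot v)^{2}$ satisfies $\|w\|_1=a^{2}+m$ and $\|w\|_2^{2}=a^{4}+6a^{2}m+9m^{2}/5\leq(a^{2}+3m)^{2}$. By H\"older's inequality and the inequality of arithmetic and geometric means,
\begin{equation}
\|w\|_{7/6}\leq\|w\|_1^{5/7}\|w\|_2^{2/7}\leq a^{2}+\frac{11}{7}m\leq a^{2}+5|b|^{2}.
\end{equation}
The triangle inequality completes the proof.
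\end{proof}

Next we verify the hypotheses of Lemma~\ref{lem:packing} for Hamming spheres. With $v_j=3^{j}\binom{n}{j}$, we have $v_j/v_{j-1}=3(n-j+1)/j\geq1197$ for $1\leq j\leq n/400$. For such $j$, it follows that
\begin{equation}\label{eq:growth}
V(n,j)\leq1.001\,v_j,\qquad V(n,j)\geq1000\,V(n,j-1).
\end{equation}
We use two published estimates. A sum of independent Bernoulli variables with total variance $\tau>0$ takes any given value with probability at most $1/(2\sqrt\tau)$ \cite{Baillon2016}. For $0<t<n$ and $\delta=t/n$,
\begin{equation}\label{eq:bt}
b_t:=\binom nt\delta^{t}(1-\delta)^{n-t}\geq\frac{1}{\sqrt{8t(1-\delta)}},
\end{equation}
by \cite[Chapter 10, Lemma 7]{MacWilliams1977}.

\begin{lemma}\label{lem:sphere}
Let $1\leq t\leq n/400$, and let $\nu_t$ be the uniform distribution on errors of weight $t$. There is a probability distribution $\nu'$ on $\cP_n$ such that, for all $P\in\cP_n$,
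\begin{equation}
(\nu_t*\nu_t)(P)\leq\frac32\cdot\frac{16^{-\wt(P)}}{V(n,t)},\qquad(\nu_t*\nu')(P)\leq25\,\pi(P).
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta=t/n$, and let $q$ be the depolarizing distribution of strength $\delta$. An error of weight $t$ has $q(E)=b_t/v_t$, so
\begin{equation}
(\nu_t*\nu_t)(P)=\frac{1}{v_tb_t}\sum_{E:\ \wt(E)=\wt(EP)=t}\sqrt{q(E)q(EP)}.
\end{equation}
This vanishes unless $w=\wt(P)\leq2t$. Drop the condition on $EP$, and fix the restriction of $E$ to the support of $P$. The remaining $n-w$ qubits must carry a prescribed number of errors, which has probability at most $1/(2\sqrt{(n-w)\delta(1-\delta)})$. Summing over the restriction to the support of $P$ gives a factor $\beta^{w}$, where
\begin{equation}
\beta=2\sqrt{\delta(1-\delta)/3}+2\delta/3<0.06<1/16.
\end{equation}
By Eq.~\eqref{eq:bt}, we obtain $(\nu_t*\nu_t)(P)\leq\sqrt{2n/(n-w)}\,\beta^{w}/v_t$. The first bound follows from $w\leq n/200$ and Eq.~\eqref{eq:growth}.

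For the second bound, put $\eta'=\eta/(1-4\delta/3)$, so that $\eta\leq\eta'<0.9831$. Let $\nu'$ be the product distribution in which each of $X$, $Y$ and $Z$ has probability $(1-\eta')/4>1/240$. Then $q*\nu'=\pi$. If $E\sim q$ and $E'\sim\nu'$ are independent, then
\begin{equation}
(\nu_t*\nu')(P)=\pi(P)\,\frac{\Pr[\wt(E)=t\mid EE'=P]}{b_t}.
\end{equation}
Conditioned on $EE'=P$, the events $E_i\neq I$ are independent. Each has a probability $a_i\geq\delta/240$, and in terms of the single-qubit distributions,
\begin{equation}
1-a_i=(1-\delta)\frac{\nu'(P_i)}{\pi(P_i)}\geq(1-\delta)\frac{1-\eta'}{1-\eta}>0.83.
\end{equation}
The conditional variance of $\wt(E)$ is therefore at least $t/290$. The two published estimates now give $(\nu_t*\nu')(P)\leq\sqrt{580}\,\pi(P)\leq25\,\pi(P)$.
\end{proof}

The same reasoning applies to the sets $\mathcal{E}_m$ in Theorem~\ref{thm:pauli}.

\begin{lemma}\label{lem:slab}
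Let $q$ be as in Theorem~\ref{thm:pauli}, and put $q_m=q\,1_{\mathcal{E}_m}$. There are a constant $c=c(q)$ and, for each $n$, a probability distribution $\nu'$ on $\cP_n$ such that, for all $m$ and $P$,
\begin{equation}
(q_m*q_m)(P)\leq\frac{c}{\sqrt n}\,2^{-m}16^{-\wt(P)},\qquad(q_m*\nu')(P)\leq\frac{c}{\sqrt n}\,\pi(P).
\end{equation}
In particular, $q(\mathcal{E}_m)\leq c/\sqrt n$.
\end{lemma}

\begin{proof}
We use the following consequence of the Berry-Esseen theorem. Fix a finite family of finitely supported distributions on $\mathbb{R}$, none of which is a point mass. A sum of $k$ independent variables with laws in this family lies in any given interval of length one with probability $O(1/\sqrt{k+1})$. The single-qubit variable $\imath$ is not constant under $q$, or under any distribution with the same support.

If $E$ and $EP$ both lie in $\mathcal{E}_m$, then $q(E)q(EP)\leq2^{-m}\sqrt{q(E)q(EP)}$. On a qubit where $P$ acts as $X$, summing $\sqrt{q(E_i)q(E_iP_i)}$ over $E_i$ gives
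\begin{equation}
2\sqrt{q(I)q(X)}+2\sqrt{q(Y)q(Z)}\leq\frac{2}{\sqrt{1200}}+\frac{2}{1200}<0.06,
\end{equation}
and similarly for $Y$ and $Z$. Fix $E$ on the support of $P$, as in Lemma~\ref{lem:sphere}, and put $w=\wt(P)$. We obtain
\begin{equation}
(q_m*q_m)(P)\leq O(1)\,\frac{2^{-m}(0.06)^{w}}{\sqrt{n-w+1}}\leq O(1)\,\frac{2^{-m}16^{-w}}{\sqrt n}\,(0.96)^{w}\sqrt{w+1},
\end{equation}
where we used $n\leq(n-w+1)(w+1)$. Since $(0.96)^{w}\sqrt{w+1}$ is bounded, the first bound follows.

The single-qubit channel given by $q$ multiplies $X$, $Y$ and $Z$ by numbers $y_1,y_2,y_3\in[299/300,1]$. Put $\lambda_j=\eta/y_j$, so that $0.9797<\lambda_j<0.9831$. Give the identity probability $(1+\lambda_1+\lambda_2+\lambda_3)/4$, and give the $j$-th Pauli operator probability $(1+\lambda_j-\lambda_k-\lambda_l)/4$, where $\{j,k,l\}=\{1,2,3\}$. All four numbers are positive, and they sum to one. The resulting product distribution $\nu'$ satisfies $q*\nu'=\pi$. For independent $E\sim q$ and $E'\sim\nu'$,
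\begin{equation}
(q_m*\nu')(P)=\pi(P)\Pr[E\in\mathcal{E}_m\mid EE'=P].
\end{equation}
Under this conditioning the $E_i$ are independent. Each has one of four fixed laws, all with the same support as $q$. The conditional probability is therefore $O(1/\sqrt n)$, which proves the second bound. Summing it over $P$ gives the last claim.
\end{proof}

\twocolumngrid
\end{document}
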